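# Bi-Parametric Operator Preconditioning with Random Perturbations of Large Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the bi-parametric operator preconditioning theorem [P. Escapil-Inchauspé and C. Jerez-Hanckes, *Comput. Math. Appl.* 102 (2021), pp. 220–232] to random perturbations whose energy norm may exceed the inf-sup constants by a power of the dimension $N$. The random parts must be sums of independent terms whose holomorphic moments vanish up to an order $k\asymp\log N$, and whose square function is small compared with $k^{-1/2}$. Then, with high probability and in Banach spaces, every eigenvalue of the preconditioned matrix is an eigenvalue of an admissible deterministic perturbation. The spectral condition number bound therefore persists, although the Euclidean one does not. For Hilbert spaces, a dimension-free variant covers independent mean-zero entries of uniformly small variance. For the single-layer equation of $-\Delta+1$ on quasi-uniform meshes of a polyhedral surface, we obtain a random Calderón preconditioner whose hypersingular matrix has $O(N\log N)$ nonzero entries. With high probability, it gives a bounded spectral condition number and $O(\log N)$ GMRES iterations, while its energy-norm error is at least of order $N^{1/4}/\log N$.

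## 1. Introduction

Petrov-Galerkin discretizations of an operator equation $\mathsf Au=b$, with $\mathsf A:X\to Y'$ and $X,Y$ reflexive Banach spaces, produce linear systems $\mathbf{Au}=\mathbf b$ of large dimension $N$. Their conditioning typically worsens under mesh refinement, so Krylov methods such as GMRES need a preconditioner. Operator preconditioning (OP) [1, 2] builds one from a second operator $\mathsf C$ and two pairings $\mathsf M,\mathsf N$ that close the diagram

$$
\text{(OP-PG)}\qquad
\begin{array}{ccc}
X&\xrightarrow{\ \mathsf A\ }&Y'\\
{\scriptstyle\mathsf M^{-1}}\big\uparrow&&\big\downarrow{\scriptstyle\mathsf N^{-1}}\\
W'&\xleftarrow{\ \mathsf C\ }&V
\end{array}
\qquad\qquad \mathbf P:=\mathbf M^{-1}\mathbf C\mathbf N^{-1}.
$$

The matrix $\mathbf C$ is often expensive, and so it is assembled at low accuracy [3]. Escapil-Inchauspé and Jerez-Hanckes justified this practice in [4, Theorem 2]. Suppose that the energy-norm errors in $\mathbf C$ and $\mathbf A$ are at most $\mu$ and $\nu$ times the respective inf-sup constants, with $\mu,\nu<1$. Then the spectral condition number satisfies

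$$
\kappa_S(\mathbf P_\mu\mathbf A_\nu)\le \mathrm K_\star\,\frac{1+\mu}{1-\mu}\,\frac{1+\nu}{1-\nu}=:\mathrm K_{\star,\mu,\nu},\tag{1}
$$

where $\mathrm K_\star$ is the bound for the exact matrices. Recent work on shape uncertainty uses the estimate in this form [5]. Other developments concern GMRES under compact perturbations [6] and weak T-coercivity [7].

For worst-case errors, the threshold $\mu,\nu<1$ cannot be moved: a rank-one error whose norm is the best inf-sup constant can make $\mathbf C$ singular. Random errors, due for instance to sampling or stochastic rounding, are usually brought under the same threshold by bounding their norm with matrix concentration inequalities [8, 9, 10].

Yet the spectral radius of a non-Hermitian random matrix can be smaller than its norm. For independent entries this is well studied [11, 12, 13, 14], and it has been exploited in statistics [15]. In OP, however, the error is multiplied by resolvents that are known only through their energy norms, and its independent pieces need not be single entries.

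Our main contribution (Theorem 1) removes the norm restriction from the random part of both perturbations. We assume that this part is a sum of independent matrices with vanishing holomorphic moments up to order $k\asymp\log N$, and we measure it by a square function $v$. If $\sqrt k\,v$ is small relative to the inf-sup constants, then with high probability the spectrum lies in the union of the spectra of admissible deterministic perturbations. Consequently, every eigenvalue bound for that class carries over, including (1) with its optimal constant. Without a random part, the spectral estimate of [4] is recovered.

In Hilbert spaces, $v$ never exceeds the parameter of the matrix Khintchine inequality, and it can be smaller by a factor of order $N^{1/4}$. The moment condition cannot be weakened to mean zero, and the factor $\sqrt k$ has the right order (Proposition 4). The moment condition can be enforced, though, by averaging $k$ runs of any unbiased scheme with independent local errors and finite moments (Proposition 2), or by sampling with complex weights (Proposition 3). For Hilbert spaces and independent entries of uniformly small variance, mean zero suffices and no logarithm appears (Theorem 2).

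Section 2 sets up the deterministic problem, and Section 3 introduces the random perturbations. The main result is proved in Section 4. Section 5 treats GMRES and a sparse Calderón preconditioner, and Section 6 concludes. The recurring notation is collected below.

| Notation | Meaning | Eq. |
|---|---|---|
| $\Sigma_{\mu,\nu}$ | eigenvalues of all deterministic perturbations | (3) |
| $\mathrm K^\sharp_{\mu,\nu}$ | optimal deterministic constant | (4) |
| $Q$, $v$ | square function and its $L^{2k}$-norm | (5), (6) |
| $((\mathrm{CA}))_{\mu,\nu}$, $((\mathrm{CA}))^{E,F}_{\mu,\nu}$ | deterministic and random problems | (2), (7) |

## 2. Discrete and Matrix Problem Statements

Let $X,Y,V,W$ be complex reflexive Banach spaces with $N$-dimensional subspaces $X_h,Y_h,V_h,W_h$. Let $\mathsf a,\mathsf c,\mathsf m,\mathsf n$ be bounded sesquilinear forms on $X\times Y$, $V\times W$, $X\times W$ and $V\times Y$, respectively. After fixing bases, we regard $X_h,V_h$ and the antiduals $Y_h',W_h'$ as $\mathbb C^N$ with the inherited norms. The Galerkin matrices are then maps

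$$
\mathbf A:X_h\to Y_h',\qquad \mathbf C:V_h\to W_h',\qquad \mathbf M:X_h\to W_h',\qquad \mathbf N:V_h\to Y_h'.
$$

An unlabelled norm is the one of these spaces, or the induced operator norm. Euclidean and Frobenius norms are written $\|\cdot\|_2$ and $\|\cdot\|_F$.

**Assumption 1.** The four forms satisfy discrete inf-sup conditions with positive constants $\gamma_{\mathsf A},\gamma_{\mathsf C},\gamma_{\mathsf M},\gamma_{\mathsf N}$.

Thus $\|\mathbf A\|\le\|\mathsf a\|$ and $\|\mathbf A^{-1}\|\le1/\gamma_{\mathsf A}$, and likewise for the other matrices. Set $\mathrm K_{\mathsf A}:=\|\mathsf a\|/\gamma_{\mathsf A}\ge1$, define $\mathrm K_{\mathsf C},\mathrm K_{\mathsf M},\mathrm K_{\mathsf N}$ in the same way, and let $\mathrm K_\star$ be the product of the four.

We write $\mathfrak S$ for the spectrum, $\kappa_S$ for the ratio of the largest to the smallest eigenvalue modulus, and $\kappa_2$ for the Euclidean condition number. Let $\mathrm K_{\Lambda_h}$ be the ratio of the supremum to the infimum of $\|\mathbf u\|_X/\|\mathbf u\|_2$. Then $\|\mathbf T\|_2\le \mathrm K_{\Lambda_h}\|\mathbf T\|$ for every $\mathbf T:X_h\to X_h$.

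**Definition 1** (Deterministic perturbations [4, Definition 1]). For $\mu,\nu\in[0,1)$, set

$$
\Phi_\nu(\mathbf A):=\{\mathbf A':\|\mathbf A'-\mathbf A\|\le\nu\gamma_{\mathsf A}\},\qquad
\Phi_\mu(\mathbf C):=\{\mathbf C':\|\mathbf C'-\mathbf C\|\le\mu\gamma_{\mathsf C}\}.
$$

For $\mathbf A_\nu\in\Phi_\nu(\mathbf A)$ and $\mathbf C_\mu\in\Phi_\mu(\mathbf C)$, the preconditioned problem is

$$
((\mathrm{CA}))_{\mu,\nu}:\qquad \mathbf P_\mu\mathbf A_\nu\mathbf u=\mathbf P_\mu\mathbf b,\qquad \mathbf P_\mu:=\mathbf M^{-1}\mathbf C_\mu\mathbf N^{-1}.\tag{2}
$$

The eigenvalues of all these problems form the compact set

$$
\Sigma_{\mu,\nu}:=\bigcup_{\mathbf C'\in\Phi_\mu(\mathbf C),\ \mathbf A'\in\Phi_\nu(\mathbf A)}\mathfrak S(\mathbf M^{-1}\mathbf C'\mathbf N^{-1}\mathbf A').\tag{3}
$$

**Proposition 1.** *The set $\Sigma_{\mu,\nu}$ lies in the annulus $r_-\le|z|\le r_+$, where*

$$
r_-:=\frac{(1-\mu)(1-\nu)\gamma_{\mathsf C}\gamma_{\mathsf A}}{\|\mathsf m\|\|\mathsf n\|},\qquad
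r_+:=\frac{(\|\mathsf c\|+\mu\gamma_{\mathsf C})(\|\mathsf a\|+\nu\gamma_{\mathsf A})}{\gamma_{\mathsf M}\gamma_{\mathsf N}}.
$$

*Moreover,*

$$
\kappa_S(\mathbf P_\mu\mathbf A_\nu)\le \mathrm K^\sharp_{\mu,\nu}:=\frac{r_+}{r_-}
=\mathrm K_{\mathsf M}\mathrm K_{\mathsf N}\,\frac{\mathrm K_{\mathsf C}+\mu}{1-\mu}\,\frac{\mathrm K_{\mathsf A}+\nu}{1-\nu}\le \mathrm K_{\star,\mu,\nu},\tag{4}
$$

*and $\kappa_2(\mathbf P_\mu\mathbf A_\nu)\le\mathrm K^\sharp_{\mu,\nu}\mathrm K_{\Lambda_h}^2$. For any values of the constants, the first inequality in (4) is attained.*

*Proof.* We have $\|\mathbf A_\nu\|\le\|\mathsf a\|+\nu\gamma_{\mathsf A}$ and $\|\mathbf A_\nu^{-1}\|\le((1-\nu)\gamma_{\mathsf A})^{-1}$, and similarly for $\mathbf C_\mu$. Hence $\|\mathbf P_\mu\mathbf A_\nu\|\le r_+$ and $\|(\mathbf P_\mu\mathbf A_\nu)^{-1}\|\le1/r_-$, which gives all the bounds.

For equality, take Euclidean norms on $\mathbb C^2$ and

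$$
\mathbf A=\operatorname{diag}(\|\mathsf a\|,\gamma_{\mathsf A}),\qquad \mathbf A_\nu=\mathbf A+\nu\gamma_{\mathsf A}\operatorname{diag}(1,-1),\qquad \mathbf M=\operatorname{diag}(\gamma_{\mathsf M},\|\mathsf m\|),
$$

with the analogous $\mathbf C,\mathbf C_\mu,\mathbf N$. Then $\mathbf P_\mu\mathbf A_\nu=\operatorname{diag}(r_+,r_-)$. ∎

**Remark 1.** This is the argument of [4], without the last simplification made in its Proposition 1. It shows that nothing more can be gained for $\kappa_S$ within Definition 1.

## 3. Random Perturbations

### 3.1. A square function

Let $U$ be $\mathbb C^N$ with any norm. For a finite family $(\mathbf u_i)$ in $U$, define $[\mathbf u_i]\ge0$ by

$$
[\mathbf u_i]^2:=\sup_{\mathbf J}\Big\|\sum_i(\mathbf J\mathbf u_i)(\mathbf J\mathbf u_i)^H\Big\|_F .
$$

The supremum runs over all $\mathbf J\in\mathbb C^{N\times N}$ with $\|\mathbf{Ju}\|_2\le\|\mathbf u\|$ for every $\mathbf u$.

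**Lemma 1.** *The following properties hold.*

1. *For a single vector, $[\mathbf u]=\|\mathbf u\|$. The quantity $[\cdot]^2$ is monotone and subadditive under unions of families.*
2. *If $\mathbf B$ maps $U$ to another such space, then $[\mathbf B\mathbf u_i]\le\|\mathbf B\|\,[\mathbf u_i]$.*
3. *There is a matrix $\mathbf J_U$ such that $N^{-1/2}\|\mathbf u\|\le\|\mathbf J_U\mathbf u\|_2\le\|\mathbf u\|$ for all $\mathbf u$. It satisfies $\sum_i\|\mathbf J_U\mathbf u_i\|_2^2\le\sqrt N\,[\mathbf u_i]^2$.*

*Proof.* For item 1, choose a rank-one $\mathbf J$ by the Hahn-Banach theorem, and note that $\|\cdot\|_F$ is monotone and subadditive on positive semidefinite matrices. For item 2, $\mathbf{JB}/\|\mathbf B\|$ is admissible whenever $\mathbf J$ is. The first claim in item 3 is John's theorem [16]. The second follows from $\operatorname{tr}\mathbf X\le\sqrt N\|\mathbf X\|_F$. ∎

**Definition 2** (Square function). For a finite family of matrices $\mathbf E_\alpha:U\to U'$ between two such spaces, $Q=Q((\mathbf E_\alpha))$ is the least constant such that

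$$
[\mathbf E_\alpha\mathbf u_i]_{\alpha,i}\le Q\,[\mathbf u_i]\qquad\text{for all finite families }(\mathbf u_i).\tag{5}
$$

**Remark 2.** For a single matrix, $Q$ is the operator norm. For Hilbert spaces in orthonormal coordinates, $Q^2$ is the norm of the map $\mathbf X\mapsto\sum_\alpha\mathbf E_\alpha\mathbf X\mathbf E_\alpha^H$ with respect to $\|\cdot\|_F$. Thus $Q$ is Pisier's operator Hilbert space norm $\|\sum_\alpha\mathbf E_\alpha\otimes\overline{\mathbf E}_\alpha\|_2^{1/2}$ [17].

Norm estimates such as the matrix Khintchine inequality [8] involve instead

$$
s^2:=\max\Big\{\Big\|\sum_\alpha\mathbf E_\alpha\mathbf E_\alpha^H\Big\|_2,\ \Big\|\sum_\alpha\mathbf E_\alpha^H\mathbf E_\alpha\Big\|_2\Big\}.
$$

Interpolation between the trace and spectral norms gives $Q\le s$. Applying the map and its adjoint to $\mathbf I$ gives $s\le N^{1/4}Q$.

### 3.2. Centering to order $k$

**Definition 3** ($k$-centered perturbation). A random matrix $\mathbf Z$ with finite moments of order $2k$ is *$k$-centered* if $\mathbb E\,\ell(\mathbf Z)^j=0$ for every complex-linear functional $\ell$ and all $1\le j\le k$. A *$k$-centered perturbation* is a finite sum $\mathbf E=\sum_\alpha\mathbf E_\alpha$ of independent $k$-centered matrices. Its size, which refers to this decomposition, is

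$$
v(\mathbf E):=\big(\mathbb E\,Q((\mathbf E_\alpha))^{2k}\big)^{1/(2k)}.\tag{6}
$$

By polarization, $\mathbf Z$ is $k$-centered exactly when $\mathbb Ef(\mathbf Z)=f(0)$ for every polynomial $f$ of degree at most $k$ in the entries of $\mathbf Z$, without conjugates. For example, this holds for all $k$ if $\mathbf Z$ has all moments and its law is invariant under multiplication by unimodular scalars. No independence is required among the entries of one summand.

**Lemma 2** (Moment inequality). *Let $\mathbf Z_\alpha$ be finitely many independent $k$-centered square matrices, and let $|\cdot|$ be a Hilbert norm. For every fixed vector $\mathbf p$ and $1\le j\le k$,*

$$
\mathbb E\Big|\Big(\sum_\alpha\mathbf Z_\alpha\Big)^j\mathbf p\Big|^2\le2^j\,j!\sum_{\alpha_1,\dots,\alpha_j}\mathbb E\,|\mathbf Z_{\alpha_1}\cdots\mathbf Z_{\alpha_j}\mathbf p|^2 .
$$

*Proof.* Let $\omega_\alpha$ be uniform on the unit circle, independent of each other and of the matrices. Consider a vector-valued polynomial $f=f_0+\dots+f_k$, split into homogeneous parts. Since $\mathbb Ef_i(\mathbf Z_\alpha)=0$ for $i\ge1$, the Cauchy-Schwarz inequality with weights $2^{-i}$ gives

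$$
\mathbb E|f(\mathbf Z_\alpha)|^2=|f_0|^2+\mathbb E\Big|\sum_{i\ge1}f_i(\mathbf Z_\alpha)\Big|^2\le\sum_{i\ge0}2^i\,\mathbb E|f_i(\mathbf Z_\alpha)|^2=\mathbb E|f(\sqrt2\,\omega_\alpha\mathbf Z_\alpha)|^2 .
$$

Apply this to each $\alpha$ in turn, conditioning on the other variables. The left-hand side of the claim is then at most

$$
2^j\,\mathbb E\Big|\sum_{\alpha_1,\dots,\alpha_j}\omega_{\alpha_1}\cdots\omega_{\alpha_j}\,\mathbf Z_{\alpha_1}\cdots\mathbf Z_{\alpha_j}\mathbf p\Big|^2 .
$$

Distinct monomials in the $\omega_\alpha$ are orthonormal, and each arises from at most $j!$ words $(\alpha_1,\dots,\alpha_j)$. Applying Cauchy-Schwarz within each such group finishes the proof. ∎

### 3.3. Two constructions

The first construction upgrades any unbiased scheme with independent local errors. It cancels power sums by complex weights, as is done for order conditions in splitting methods [18].

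**Proposition 2** (Complex averaging). *Let $\mathbf E^{(1)},\dots,\mathbf E^{(k)}$ be independent copies of a finite sum of independent mean-zero matrices, for which the quantity (6) equals $v_0<\infty$. Define $w_1,\dots,w_k$ by*

$$
\prod_{j=1}^k(1+w_jt)=\sum_{i=0}^k\frac{t^i}{i!}.
$$

*Then $\sum_jw_j=1$, and $\mathbf E:=\sum_jw_j\mathbf E^{(j)}$ is a $k$-centered perturbation with $v(\mathbf E)\le4v_0$.*

*Proof.* Taking logarithms modulo $t^{k+1}$ gives $\sum_jw_j=1$ and $\sum_jw_j^i=0$ for $2\le i\le k$. Put $\mathbf E_\alpha:=\sum_jw_j\mathbf E^{(j)}_\alpha$. Define cumulants as the coefficients of the logarithm of the formal moment series. The $i$-th cumulant of $\ell(\mathbf E_\alpha)$ is $\sum_jw_j^i$ times that of $\ell(\mathbf E^{(1)}_\alpha)$, so it vanishes for $1\le i\le k$. Hence the moments vanish up to order $k$.

For $|t|\le k/4$, the tail of the exponential series satisfies

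$$
\sum_{i>k}\frac{|t|^i}{i!}\le4^{-k}e^k<e^{-k/4}\le|e^t| .
$$

The truncated series therefore has no zero there, so $|w_j|\le4/k$ and $\|\mathbf w\|_2^2\le16/k$.

Finally, $\mathbf y=\sum_jw_j\mathbf y_j$ implies $\mathbf{yy}^H\preceq\|\mathbf w\|_2^2\sum_j\mathbf y_j\mathbf y_j^H$. Thus $Q^2\le(16/k)\sum_jQ_j^2$, where $Q_j$ belongs to the $j$-th copy. Taking $L^k$-norms gives the claim. ∎

The second construction discards a term with prescribed probability, and it needs only one run.

**Proposition 3** (Complex sampling). *For every $p\in(0,1]$ there is a random variable $\zeta$ such that $\mathbb P(\zeta\ne0)=p$ and $\zeta-1$ is $k$-centered for all $k$. It satisfies $|\zeta-1|\le2/p$ and $\mathbb E|\zeta-1|^2=(1-p)(4-p)/p$.*

*Proof.* For $p=1$, take $\zeta=1$. Otherwise put $R:=2/p-1$. The Poisson kernel of the disk $|z|<R$ at the point $1$ satisfies

$$
P(\theta)=\frac{R^2-1}{|Re^{\mathrm i\theta}-1|^2}\ge\frac{R-1}{R+1}=1-p .
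$$

Let $\zeta=0$ with probability $1-p$. Distribute the remaining mass on the points $Re^{\mathrm i\theta}$ with density $(P(\theta)-1+p)/(2\pi)$. For any polynomial $f$,

$$
\mathbb Ef(\zeta)=(1-p)f(0)+f(1)-(1-p)f(0)=f(1).
$$

The last two claims follow from $R+1=2/p$ and $\mathbb E|\zeta-1|^2=pR^2-1$. ∎

## 4. Bi-parametric Operator Preconditioning beyond the Norm Threshold

Fix deterministic $\mathbf A_\nu\in\Phi_\nu(\mathbf A)$ and $\mathbf C_\mu\in\Phi_\mu(\mathbf C)$, which account for any bias. Adding random matrices $\mathbf F:X_h\to Y_h'$ and $\mathbf E:V_h\to W_h'$ leads to

$$
((\mathrm{CA}))^{E,F}_{\mu,\nu}:\qquad\widetilde{\mathbf T}\mathbf u=\widetilde{\mathbf P}\mathbf b,\qquad
\widetilde{\mathbf P}:=\mathbf M^{-1}(\mathbf C_\mu+\mathbf E)\mathbf N^{-1},\qquad\widetilde{\mathbf T}:=\widetilde{\mathbf P}(\mathbf A_\nu+\mathbf F).\tag{7}
$$

Choose $\hat\mu\in(\mu,1)$ and $\hat\nu\in(\nu,1)$. Let $\widehat\Sigma$, $\widehat{\mathrm K}$ and $\hat r_\pm$ denote $\Sigma_{\hat\mu,\hat\nu}$, $\mathrm K^\sharp_{\hat\mu,\hat\nu}$ and the corresponding radii. We use the constants

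$$
g_{\mathsf A}:=(\hat\nu-\nu)\gamma_{\mathsf A},\qquad g_{\mathsf C}:=\frac{(\hat\mu-\mu)\gamma_{\mathsf C}}2,\qquad
\beta_0:=\frac{\|\mathsf n\|}{(1-\nu)\gamma_{\mathsf A}},\qquad
\Xi:=\frac{128\,\mathrm K_{\mathsf C}^2\,(2+\log\widehat{\mathrm K})}{(\hat\mu-\mu)^2}.
$$

With $\mu':=(\mu+\hat\mu)/2$, the open set $G:=\mathbb C\setminus\Sigma_{\mu',\hat\nu}$ contains $\mathbb C\setminus\widehat\Sigma$.

To make the problem linear in both perturbations, define maps $X_h\times V_h\to Y_h'\times W_h'$ by

$$
\mathcal L(z):=\begin{pmatrix}\mathbf A_\nu&-\mathbf N\\-z\mathbf M&\mathbf C_\mu\end{pmatrix},\qquad
\mathcal E:=\begin{pmatrix}\mathbf F&0\\0&\mathbf E\end{pmatrix}.
$$

Eliminating the second unknown shows that $\mathcal L(z)+\mathcal E$ is invertible exactly when $z\notin\mathfrak S(\widetilde{\mathbf T})$. In that case,

$$
(\widetilde{\mathbf T}-z)^{-1}\mathbf x\ \text{ is the first component of }\ (\mathcal L(z)+\mathcal E)^{-1}(0,\mathbf{Mx}).\tag{8}
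$$

The invertibility criterion holds for any matrices in place of $\mathbf E,\mathbf F$. In particular, $\mathcal R(z):=\mathcal L(z)^{-1}=(\mathbf R_{ij})_{i,j=1}^2$ is holomorphic on $G$. Put $\mathcal Z(z):=\mathcal R(z)\mathcal E$, so that $\mathcal L+\mathcal E=\mathcal L(\mathbf I+\mathcal Z)$.

We first bound the blocks of $\mathcal R$ by testing with rank-one perturbations, as in structured singular value theory [19].

**Lemma 3.** *For every $z\in G$ there is $\beta\in[\beta_0/\widehat{\mathrm K},\beta_0]$ such that*

$$
g_{\mathsf A}\|\mathbf R_{11}\|\le1,\qquad g_{\mathsf C}\|\mathbf R_{22}\|\le1,\qquad g_{\mathsf C}\|\mathbf R_{12}\|\le\beta,\qquad g_{\mathsf A}\|\mathbf R_{21}\|\le2/\beta .
$$

*Proof.* Take unit vectors $\mathbf f_1\in Y_h'$ and $\mathbf f_2\in W_h'$, and unit linear functionals $\ell_1$ on $X_h$ and $\ell_2$ on $V_h$. Set $r_{ij}:=\ell_i(\mathbf R_{ij}\mathbf f_j)$.

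For $|s|\le g_{\mathsf A}$ and $|t|\le g_{\mathsf C}$, we have $\mathbf A_\nu+s\mathbf f_1\ell_1\in\Phi_{\hat\nu}(\mathbf A)$ and $\mathbf C_\mu+t\mathbf f_2\ell_2\in\Phi_{\mu'}(\mathbf C)$. Since $z\in G$,

$$
0\ne\det\big(\mathbf I+\mathcal R\operatorname{diag}(s\mathbf f_1\ell_1,t\mathbf f_2\ell_2)\big)=1+sr_{11}+tr_{22}+st(r_{11}r_{22}-r_{12}r_{21}).
$$

Setting $t=0$ or $s=0$ gives $g_{\mathsf A}|r_{11}|<1$ and $g_{\mathsf C}|r_{22}|<1$. This proves the first two bounds.

Along $(s,t)=\xi(g_{\mathsf A},g_{\mathsf C})$, we obtain a polynomial in $\xi$ of degree at most two, with constant term $1$ and no zero in $|\xi|\le1$. Its quadratic coefficient therefore has modulus below $1$, and so $g_{\mathsf A}g_{\mathsf C}|r_{12}r_{21}|<2$. The factors $r_{12}$ and $r_{21}$ can be maximized separately, whence

$$
g_{\mathsf A}g_{\mathsf C}\|\mathbf R_{12}\|\|\mathbf R_{21}\|\le2 .
$$

The first block row of $\mathcal{LR}=\mathbf I$ gives $\mathbf R_{12}=\mathbf A_\nu^{-1}\mathbf N\mathbf R_{22}$ and $\mathbf R_{21}=\mathbf N^{-1}(\mathbf A_\nu\mathbf R_{11}-\mathbf I)$. Consequently,

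$$
g_{\mathsf C}\|\mathbf R_{12}\|\le\beta_0,\qquad g_{\mathsf A}\|\mathbf R_{21}\|\le\frac{\|\mathsf a\|+\hat\nu\gamma_{\mathsf A}}{\gamma_{\mathsf N}}\le\frac{\widehat{\mathrm K}}{\beta_0}.
$$

The choice $\beta:=\max\{g_{\mathsf C}\|\mathbf R_{12}\|,\ \beta_0/\widehat{\mathrm K}\}$ has the required properties. ∎

Next, we pass from one value of $z$ to all values at once.

**Lemma 4.** *Let $u\ge0$ be a random function on $G$ that is continuous, subharmonic and bounded near infinity. Then*

$$
\mathbb E\sup_{z\notin\widehat\Sigma}u(z)\le\Xi\,\sup_{z\in G}\mathbb E\,u(z).
$$

*Proof.* Put $\eta:=(\hat\mu-\mu)/(8\mathrm K_{\mathsf C})\le1/8$. We claim that $z_0\notin\widehat\Sigma$ and $|w|\le\eta$ imply $z_0e^w\in G$.

Otherwise, $z_0e^w$ is an eigenvalue for some pair $(\mathbf C',\mathbf A')\in\Phi_{\mu'}(\mathbf C)\times\Phi_{\hat\nu}(\mathbf A)$. Then $z_0$ is an eigenvalue for $(e^{-w}\mathbf C',\mathbf A')$. But

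$$
\|e^{-w}\mathbf C'-\mathbf C\|\le\mu'\gamma_{\mathsf C}+2\eta\cdot2\|\mathsf c\|=\hat\mu\gamma_{\mathsf C},
$$

which contradicts $z_0\notin\widehat\Sigma$.

By Proposition 1 and the maximum principle on $|z|\le\hat r_-/2$ and on $|z|\ge2\hat r_+$, it suffices to take the supremum over $z_0\notin\widehat\Sigma$ with $\hat r_-/2\le|z_0|\le2\hat r_+$. Let $D:=\{e^{-\eta}\hat r_-/2\le|z|\le2e^\eta\hat r_+\}$. The mean value inequality for $w\mapsto u(z_0e^w)$ on $|w|\le\eta$ gives

$$
u(z_0)\le\frac1{\pi\eta^2}\int_{G\cap D}u(z)\,\frac{\mathrm dA(z)}{|z|^2}.
$$

The right-hand side does not depend on $z_0$. Take expectations and use

$$
\int_D\frac{\mathrm dA}{|z|^2}=2\pi\log(4e^{2\eta}\widehat{\mathrm K})\le2\pi(2+\log\widehat{\mathrm K}).\qquad∎
$$

We can now prove the main result.

**Theorem 1** (Bi-parametric OP with random perturbations). *Let Assumption 1 hold, and let $0\le\mu<\hat\mu<1$, $0\le\nu<\hat\nu<1$ and $\delta\in(0,1)$. Set $L:=100\,\Xi\,\widehat{\mathrm K}^2N^{5/2}$ and take an integer $k\ge1+\log_4(L/\delta)$. Let $\mathbf E$ and $\mathbf F$ be $k$-centered perturbations, with all summands mutually independent, such that*

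$$
v(\mathbf E)\le\frac{(\hat\mu-\mu)\gamma_{\mathsf C}}{10\sqrt k},\qquad v(\mathbf F)\le\frac{(\hat\nu-\nu)\gamma_{\mathsf A}}{10\sqrt k}.\tag{9}
$$

*Then, with probability at least $1-\delta$, problem $((\mathrm{CA}))^{E,F}_{\mu,\nu}$ satisfies*

$$
\mathfrak S(\widetilde{\mathbf T})\subset\Sigma_{\hat\mu,\hat\nu},\qquad
\kappa_S(\widetilde{\mathbf T})\le\mathrm K_{\mathsf M}\mathrm K_{\mathsf N}\,\frac{\mathrm K_{\mathsf C}+\hat\mu}{1-\hat\mu}\,\frac{\mathrm K_{\mathsf A}+\hat\nu}{1-\hat\nu}\le\mathrm K_{\star,\hat\mu,\hat\nu},\tag{10}
$$

*and*

$$
\sup_{z\notin\Sigma_{\hat\mu,\hat\nu}}\|(\widetilde{\mathbf T}-z)^{-1}\|\le B:=\frac{10\sqrt{NL/\delta}}{(\hat\mu-\mu)\,\hat r_-}.\tag{11}
$$

*Proof.* Fix $z\in G$ and take $\beta$ from Lemma 3. Write $\mathcal Z=\sum_\alpha\mathcal Z_\alpha$, where each $\mathcal Z_\alpha$ is either $\mathcal R\operatorname{diag}(\mathbf F_\alpha,0)$ or $\mathcal R\operatorname{diag}(0,\mathbf E_\alpha)$. These matrices are independent and $k$-centered. Define

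$$
q:=\max\{Q((\mathbf F_\alpha))/g_{\mathsf A},\ Q((\mathbf E_\alpha))/g_{\mathsf C}\}.
$$

By (9), $\mathbb Eq^{2j}\le2(25k)^{-j}$ for $j\le k$.

*Step 1: one multiplication.* For a finite family $\mathbf p_i=(\mathbf x_i,\mathbf y_i)\in X_h\times V_h$, set

$$
\Psi((\mathbf p_i)):=[\mathbf x_i]^2+\tfrac12\beta^2[\mathbf y_i]^2 .
$$

Consider the family $(\mathcal Z_\alpha\mathbf p_i)_{\alpha,i}$. Its first components are the vectors $\mathbf R_{11}\mathbf F_\alpha\mathbf x_i$ and $\mathbf R_{12}\mathbf E_\alpha\mathbf y_i$. Its second components are $\mathbf R_{21}\mathbf F_\alpha\mathbf x_i$ and $\mathbf R_{22}\mathbf E_\alpha\mathbf y_i$. Lemmas 1 and 3, together with (5), give

$$
\Psi((\mathcal Z_\alpha\mathbf p_i))\le q^2\big([\mathbf x_i]^2+\beta^2[\mathbf y_i]^2\big)+\tfrac12\beta^2q^2\big(4\beta^{-2}[\mathbf x_i]^2+[\mathbf y_i]^2\big)=3q^2\,\Psi((\mathbf p_i)).\tag{12}
$$

*Step 2: moments.* Using item 3 of Lemma 1, introduce the Hilbert norm

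$$
|(\mathbf x,\mathbf y)|_\beta^2:=\|\mathbf J_{X_h}\mathbf x\|_2^2+\tfrac12\beta^2\|\mathbf J_{V_h}\mathbf y\|_2^2 .
$$

For families, $\sum_i|\mathbf p_i|_\beta^2\le\sqrt N\,\Psi((\mathbf p_i))$. For a single vector, $\Psi(\mathbf p)\le N|\mathbf p|_\beta^2$. Iterating (12) therefore yields

$$
\sum_{\alpha_1,\dots,\alpha_j}|\mathcal Z_{\alpha_1}\cdots\mathcal Z_{\alpha_j}\mathbf p|_\beta^2\le N^{3/2}(3q^2)^j|\mathbf p|_\beta^2 .
$$

Apply Lemma 2, sum over an orthonormal basis of $2N$ vectors, and use $j!\le k^j$. The induced operator norm then satisfies

$$
\mathbb E|\mathcal Z^j|_\beta^2\le4N^{5/2}(6/25)^j,\qquad0\le j\le k.
$$

Since $|\cdot|_\beta\le|\cdot|_{\beta_0}\le\widehat{\mathrm K}|\cdot|_\beta$ on vectors, the same estimate holds in the norm $|\cdot|_{\beta_0}$ with an extra factor $\widehat{\mathrm K}^2$. This norm does not depend on $z$.

*Step 3: uniformity in $z$.* The function

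$$
u(z):=\sum_{j=0}^k4^j|\mathcal Z(z)^j|_{\beta_0}^2
$$

is continuous and subharmonic on $G$, because $\mathcal Z$ is holomorphic. It is bounded by Lemma 3. Step 2 gives

$$
\mathbb Eu(z)\le4\widehat{\mathrm K}^2N^{5/2}\sum_{j\ge0}(24/25)^j=100\,\widehat{\mathrm K}^2N^{5/2}.
$$

By Lemma 4 and Markov's inequality, with probability at least $1-\delta$ we have $u(z)\le L/\delta$ for all $z\notin\widehat\Sigma$.

*Step 4: conclusion.* On this event, for every $z\notin\widehat\Sigma$, we have $|\mathcal Z^j|_{\beta_0}\le2^{-j}\sqrt{L/\delta}$ for $j\le k$. In particular, $|\mathcal Z^k|_{\beta_0}\le1/2$. Hence

$$
(\mathbf I+\mathcal Z)^{-1}=\big(\mathbf I-(-\mathcal Z)^k\big)^{-1}\sum_{j<k}(-\mathcal Z)^j
$$

exists and has norm at most $4\sqrt{L/\delta}$. Thus $z\notin\mathfrak S(\widetilde{\mathbf T})$, and Proposition 1 gives (10).

By Lemma 3, $|\mathcal R(0,\mathbf{Mx})|_{\beta_0}\le\sqrt{3/2}\,\beta_0\|\mathsf m\|\|\mathbf x\|/g_{\mathsf C}$. Therefore (8) gives

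$$
\|(\widetilde{\mathbf T}-z)^{-1}\|\le\sqrt N\cdot4\sqrt{L/\delta}\cdot\sqrt{3/2}\,\frac{\beta_0\|\mathsf m\|}{g_{\mathsf C}} .
$$

Since $\beta_0\|\mathsf m\|/g_{\mathsf C}\le2/((\hat\mu-\mu)\hat r_-)$ and $8\sqrt{3/2}<10$, this proves (11). ∎

**Remark 3.** If $\mathbf E=\mathbf F=0$, letting $\hat\mu\downarrow\mu$ and $\hat\nu\downarrow\nu$ returns (4), and hence (1). For uniformly stable discretizations and fixed parameters, the bound (10) is $h$-independent and one can take $k\asymp\log(N/\delta)$.

The error $\mathbf E$ does not change the solution of (7), whereas $\mathbf F$ does. Theorem 1 concerns conditioning only, and the accuracy of the solution still requires a Strang-type estimate [4].

When the entries are independent and their variances are uniformly small, mean zero is enough. The proof uses the second moment of a determinant, a method taken from [20, 21] and also used in [14, 22].

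For a Hilbert space $U\in\{X,Y,V,W\}$, let $\mathbf H_U$ be the Gram matrix of the basis of $U_h$, and put $\vartheta_U:=\|\mathbf H_U^{-1}\|_F^{1/2}$.

**Theorem 2** (Dimension-free variant). *Let Assumption 1 hold for Hilbert spaces $X,Y,V,W$, with $\mu<\hat\mu<1$ and $\nu<\hat\nu<1$. Suppose that the entries of $\mathbf E$ and $\mathbf F$ are mutually independent, real or complex, with mean zero and variances at most $\sigma_{\mathsf C}^2$ and $\sigma_{\mathsf A}^2$, respectively. Set*

$$
\epsilon:=\max\left\{\frac{\sigma_{\mathsf C}\vartheta_V\vartheta_W}{(\hat\mu-\mu)\gamma_{\mathsf C}},\ \frac{\sigma_{\mathsf A}\vartheta_X\vartheta_Y}{(\hat\nu-\nu)\gamma_{\mathsf A}}\right\}.
$$

*Then (10) holds with probability at least $1-48\,\Xi\,\epsilon^2$.*

*Proof.* We may assume that $24\epsilon^2\le1/2$. Fix $z\in G$, take $\beta$ from Lemma 3, and put $\lambda:=\beta/\sqrt2$. Define the diagonal matrices

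$$
\mathbf D_1:=\operatorname{diag}\Big(\frac{1}{\vartheta_X}\mathbf I,\ \frac{\lambda}{\vartheta_V}\mathbf I\Big),\qquad
\mathbf D_2:=2\epsilon\operatorname{diag}\Big(\frac{g_{\mathsf A}}{\vartheta_Y}\mathbf I,\ \frac{g_{\mathsf C}}{\lambda\vartheta_W}\mathbf I\Big).
$$

Then $\mathbb E|\mathcal E_{ij}|^2\le(\mathbf D_2)_{ii}^2(\mathbf D_1)_{jj}^2$ for all $i,j$.

We have $\|\mathbf R_{11}\|=\|\mathbf H_X^{1/2}\mathbf R_{11}\mathbf H_Y^{1/2}\|_2$, and $\vartheta_U$ is the Schatten 4-norm of $\mathbf H_U^{-1/2}$. Hölder's inequality gives $\|\mathbf R_{11}\|_F\le\vartheta_X\vartheta_Y\|\mathbf R_{11}\|$, and likewise for the other blocks. By Lemma 3, the matrix $\mathcal S:=\mathbf D_1\mathcal R\mathbf D_2$ satisfies

$$
\|\mathcal S\|_F^2\le4\epsilon^2(1+2+2+1)=24\epsilon^2 .
$$

The Cauchy-Binet formula gives

$$
\det(\mathbf I+\mathcal Z)-1=\sum_{j\ge1}\ \sum_{|I|=|J|=j}\det\mathcal R_{J,I}\,\det\mathcal E_{I,J}.
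$$

Each minor of $\mathcal E$ is a signed sum of $j!$ products of distinct entries, and different products are orthogonal. Hence $u(z):=|\det(\mathbf I+\mathcal Z(z))-1|^2$ satisfies

$$
\mathbb Eu(z)\le\sum_{j\ge1}j!\sum_{|I|=|J|=j}|\det\mathcal S_{J,I}|^2\le\sum_{j\ge1}\|\mathcal S\|_F^{2j}\le48\epsilon^2 .
$$

Here the inner sum is the $j$-th elementary symmetric function of the squared singular values of $\mathcal S$, which is at most $\|\mathcal S\|_F^{2j}/j!$.

The function $u$ is continuous, subharmonic and bounded on $G$. It equals $1$ at any eigenvalue of $\widetilde{\mathbf T}$ in $G$. Lemma 4, Markov's inequality and Proposition 1 complete the proof. ∎

The next examples show how far Theorem 1 goes, and which of its hypotheses are needed.

**Proposition 4** (Sharpness). *Let $\mathbf A_\nu=\mathbf A=\mathbf C_\mu=\mathbf C=\mathbf M=\mathbf N=\mathbf I$ with Euclidean norms, and let $\mathbf F=0$. For large $N$, each of the following occurs for some $\mathbf E$.*

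1. *Theorem 1 applies with $\mu=\nu=0$, $\hat\mu=\hat\nu=1/2$ and $\delta=1/N$, while $\|\mathbf E\|\asymp N^{1/4}/\sqrt{\log N}$ and $\kappa_2(\widetilde{\mathbf T})\ge\|\mathbf E\|-1$.*
2. *The summands are independent with mean zero and $Q=(N-1)^{-1/4}$, but $\widetilde{\mathbf T}$ is always singular.*
3. *The summands are independent and $k$-centered for all $k$, with $Q=\sqrt{2/\log N}$, but $\kappa_S(\widetilde{\mathbf T})\to\infty$ in probability.*

*Proof.* Let $n:=N-1$ and $\mathbf E_\alpha:=\varepsilon\omega_\alpha(\mathbf e_0\mathbf e_\alpha^T+\mathbf e_\alpha\mathbf e_0^T)$ for $1\le\alpha\le n$, with $|\omega_\alpha|=1$. Then $\|\mathbf E\|=\varepsilon\sqrt n$, and the eigenvalues of $\mathbf E$ are $0$ and $\pm\varepsilon(\sum_\alpha\omega_\alpha^2)^{1/2}$. The map in Remark 2 is

$$
\begin{pmatrix}x&\mathbf y^H\\\mathbf y&\mathbf X'\end{pmatrix}\mapsto\varepsilon^2\begin{pmatrix}\operatorname{tr}\mathbf X'&\mathbf y^T\\\overline{\mathbf y}&x\mathbf I\end{pmatrix},
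$$

so $Q=\varepsilon n^{1/4}$.

For item 1, take independent uniform phases and let $\varepsilon$ be a small multiple of $n^{-1/4}/\sqrt{\log N}$. The bound on $\kappa_2$ holds because $1\in\mathfrak S(\widetilde{\mathbf T})$. For item 2, take independent random signs and $\varepsilon=n^{-1/2}$.

For item 3, let $\sigma^2:=2/\log N$. Use the summands $\sigma m^{-1/2}\omega_{il}\mathbf e_i\mathbf e_i^T$, for $i\le N$ and $l\le m$, with independent uniform phases. Then $Q=\sigma$. As $m\to\infty$, the eigenvalues of $\widetilde{\mathbf T}$ converge in law to $N$ independent copies of $1+\sigma g$, with $g$ a standard complex Gaussian. For $r:=N^{-1/5}$,

$$
\mathbb P(|1+\sigma g|<r)\ge(r/\sigma)^2e^{-(1+r)^2/\sigma^2}=N^{-9/10+o(1)} .
$$

Choose $m=m(N)$ large enough. With probability tending to one, some eigenvalue has modulus below $r$ and another has modulus above $1/2$. ∎

Thus the Euclidean estimate of [4] has no dimension-free counterpart in this regime. As we show next, (11) is an adequate substitute for GMRES.

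## 5. Iterative Solvers Performance

### 5.1. Linear convergence estimates for GMRES

Let $\mathbf r_m$ be the $m$-th residual of unrestarted Euclidean GMRES applied to (7).

**Corollary 1.** *In the setting of Theorem 1, suppose that $\widehat\Sigma$ lies in a compact set $\mathcal K$ with connected complement and $0\notin\mathcal K$. There are $C_0>0$ and $\rho<1$, depending only on $\mathcal K$, such that with probability at least $1-\delta$,*

$$
\|\mathbf r_m\|_2\le C_0\,\mathrm K_{\Lambda_h}B\,\rho^m\,\|\mathbf r_0\|_2\qquad\text{for all }m\text{ and all }\mathbf r_0 .
$$

*Proof.* By Runge's theorem applied to $1/z$, there is a polynomial $p$ with $p(0)=1$ and $|p|<1/2$ on $\mathcal K$. Choose a cycle $\mathcal C$ in $\{|p|<1/2\}\setminus\mathcal K$ that winds once around each point of $\mathcal K$. Cauchy's formula and (11) give

$$
\|p(\widetilde{\mathbf T})^i\|_2\le\mathrm K_{\Lambda_h}\frac{\operatorname{length}(\mathcal C)}{2\pi}\,B\,2^{-i}.
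$$

Take $i=\lfloor m/\deg p\rfloor$ and use the minimal residual property. ∎

### 5.2. Elliptic case

For elliptic problems, the hypothesis on $\widehat\Sigma$ holds automatically, by the classical argument on quotients of numerical ranges [23].

**Lemma 5.** *Let $X_h=Y_h$, $V_h=W_h$ and $\mathbf N=\mathbf M^H$. Suppose that $\mathbf A$ and $\mathbf C$ are Hermitian, with $\mathbf x^H\mathbf{Ax}\ge\gamma_{\mathsf A}\|\mathbf x\|^2$ and $\mathbf y^H\mathbf{Cy}\ge\gamma_{\mathsf C}\|\mathbf y\|^2$. Then every $z\in\Sigma_{\mu,\nu}$ satisfies $|\arg z|\le\arcsin\mu+\arcsin\nu<\pi$.*

*Proof.* There are admissible $\mathbf A',\mathbf C'$ and nonzero $\mathbf x,\mathbf y$ with $\mathbf A'\mathbf x=\mathbf M^H\mathbf y$ and $\mathbf C'\mathbf y=z\mathbf{Mx}$. Hence $\mathbf y^H\mathbf C'\mathbf y=z\,\overline{\mathbf x^H\mathbf A'\mathbf x}$. Since $|\mathbf x^H(\mathbf A'-\mathbf A)\mathbf x|\le\nu\,\mathbf x^H\mathbf{Ax}$, we have $|\arg\mathbf x^H\mathbf A'\mathbf x|\le\arcsin\nu$. The same argument applies to $\mathbf C'$. ∎

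### 5.3. A sparse Calderón preconditioner

We first estimate the square function of entrywise errors. For a Hilbert space $U$, let $\theta_U^2$ be the spectral norm of the matrix with entries $|(\mathbf H_U^{-1})_{ij}|^2$.

**Lemma 6.** *Let $V,W$ be Hilbert spaces, $\mathbf E_{(i,j)}:=\xi_{ij}\mathbf e_i\mathbf e_j^T$ and $\mathbf S:=(|\xi_{ij}|^2)$. Then $Q^2\le\theta_V\theta_W\|\mathbf S\|_2$.*

*Proof.* Define $\mathcal D_U\mathbf d:=\mathbf H_U^{-1/2}\operatorname{diag}(\mathbf d)\mathbf H_U^{-1/2}$. Then

$$
\|\mathcal D_U\mathbf d\|_F^2=\sum_{i,j}\overline d_id_j|(\mathbf H_U^{-1})_{ij}|^2,
$$

so $\mathcal D_U$ and its adjoint have norm $\theta_U$. In orthonormal coordinates, the map in Remark 2 equals $\mathcal D_W\mathbf S\mathcal D_V^*$. ∎

Let $\Gamma$ be the boundary of a bounded Lipschitz polyhedron in $\mathbb R^3$. Consider shape-regular, quasi-uniform triangulations of width $h$, with $N\asymp h^{-2}$ vertices $x_i$. We use the following spaces and operators:

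- $V_h=W_h\subset H^{1/2}(\Gamma)$ is spanned by the continuous piecewise linear nodal functions $\psi_i$.
- $X_h=Y_h\subset H^{-1/2}(\Gamma)$ is spanned by the indicator functions of the barycentric dual cells.
- $\mathsf A$ and $\mathsf C$ are the single-layer and hypersingular operators of $-\Delta+1$.
- Both pairings are the $L^2(\Gamma)$ duality.

These operators are Hermitian and elliptic [24], and the pairing is uniformly inf-sup stable [2, 25]. Thus Assumption 1 and the hypotheses of Lemma 5 hold with $h$-independent constants. The inverse inequality gives $\mathrm K_{\Lambda_h}\lesssim h^{-1/2}$. Implicit constants below depend only on $\Gamma$ and the mesh regularity.

Put $d_{ij}:=1+|x_i-x_j|/h$. We use two standard estimates:

$$
\#\{j:d_{ij}\le t\}\lesssim t^2\quad(t\ge1),\qquad|\mathbf C_{ij}|\lesssim h\,d_{ij}^{-3}.\tag{13}
$$

For separated supports, the second follows from the bound $|x-y|^{-3}$ on the kernel. For the remaining entries, it follows from $\|\psi_i\|_{H^{1/2}}^2\lesssim h$.

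Given $\tau\ge1$, take independent variables $\zeta_{ij}$ from Proposition 3 with $p_{ij}:=\min\{1,(\tau/d_{ij})^3\}$. Set

$$
\widetilde{\mathbf C}:=(\zeta_{ij}\mathbf C_{ij})_{i,j},\qquad\mathbf E:=\widetilde{\mathbf C}-\mathbf C .
$$

Only the retained entries of $\mathbf C$ have to be computed.

**Theorem 3** (Sparse Calderón preconditioner). *In this setting, there is an $h$-independent $c_1\ge1$ with the following property. Let $\tau^2=c_1\log N$, let $h$ be small enough, and fix any $\mathbf A_\nu\in\Phi_{1/2}(\mathbf A)$. With probability $1-O(1/N)$:*

1. *$\widetilde{\mathbf C}$ has $O(N\log N)$ nonzero entries;*
2. *$\kappa_S(\mathbf M^{-1}\widetilde{\mathbf C}\mathbf N^{-1}\mathbf A_\nu)\le\mathrm K^\sharp_{1/2,3/4}$, which is independent of $h$;*
3. *Euclidean GMRES reduces any initial residual by a factor $\varepsilon\in(0,1)$ within $O(\log(N/\varepsilon))$ iterations;*
4. *$\|\widetilde{\mathbf C}-\mathbf C\|\gtrsim N^{1/4}/\log N$, so $\widetilde{\mathbf C}\notin\Phi_\mu(\mathbf C)$ for every $\mu<1$.*

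*Proof. Step 1: the constant $\theta_V$.* On one triangle at $x_i$, choose the linear function $\chi_i$, extended by zero, such that $\int_\Gamma\chi_i\psi_j=\delta_{ij}$ for all $j$. Then $|\chi_i|\lesssim h^{-2}$. Define

$$
\mathbf G_{ij}:=\int_\Gamma\int_\Gamma\frac{\chi_i(x)\chi_j(y)}{|x-y|}\,\mathrm dx\,\mathrm dy,\qquad\text{so that}\qquad|\mathbf G_{ij}|\lesssim h^{-1}d_{ij}^{-1}.
$$

The Laplace single-layer operator is $H^{-1/2}(\Gamma)$-elliptic [24]. Hence

$$
\mathbf d^H\mathbf H_V^{-1}\mathbf d=\sup_{\mathbf y\ne0}\frac{|\mathbf y^H\mathbf d|^2}{\|\mathbf y\|_V^2}\lesssim\Big\|\sum_id_i\chi_i\Big\|_{H^{-1/2}}^2\lesssim\mathbf d^H\mathbf G\mathbf d .
$$

Both matrices are real and positive semidefinite. By the Schur product theorem, their entrywise squares satisfy the same ordering. With (13), we obtain

$$
\theta_V^2\lesssim h^{-2}\max_i\sum_jd_{ij}^{-2}\lesssim h^{-2}\log N.\tag{14}
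$$

*Step 2: sparsity.* By (13), $\sum_jp_{ij}\lesssim\tau^2$. The number $n$ of nonzero $\zeta_{ij}$ in a given row or column satisfies $\mathbb Ee^n\le\exp((e-1)\mathbb En)$. The maximum $n_*$ over all rows and columns therefore obeys

$$
\mathbb P\big(n_*>C\tau^2+\log(2N)+t\big)\le e^{-t}\qquad(t\ge0).\tag{15}
$$

Taking $t=\log N$ proves item 1.

*Step 3: conditioning and GMRES.* Use $\mu=0$, $\hat\mu=\nu=1/2$, $\hat\nu=3/4$, $\delta=1/N$ and $\mathbf F=0$ in Theorem 1. The least admissible $k$ is $O(\log N)$, independently of $c_1$.

The entries $\xi_{ij}:=(\zeta_{ij}-1)\mathbf C_{ij}$ are $k$-centered, and they vanish for $d_{ij}\le\tau$. For $d_{ij}>\tau$, we have $|\xi_{ij}|\lesssim hd_{ij}^{-3}$ if $\zeta_{ij}=0$, and $|\xi_{ij}|\lesssim h\tau^{-3}$ in all cases. Bounding $\|\mathbf S\|_2$ by the largest row or column sum gives

$$
\|\mathbf S\|_2\lesssim h^2(\tau^{-4}+\tau^{-6}n_*).
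$$

By (15), $\|n_*\|_{L^k}\lesssim\tau^2+\log N+k\lesssim\tau^2$. Lemma 6 and (14) now give

$$
k\,v(\mathbf E)^2\lesssim\tau^{-4}\log^2N=c_1^{-2}.
$$

So (9) holds for $c_1$ large enough, and item 2 follows. We fix such a $c_1$.

By Proposition 1 and Lemma 5, $\widehat\Sigma$ lies in an $h$-independent annular sector that avoids the negative real axis. Both $B$ and $\mathrm K_{\Lambda_h}$ are bounded by powers of $N$. Corollary 1 gives item 3.

*Step 4: size of the error.* The coefficient vector $\mathbf 1$ represents the constant function, and the inverse inequality gives $\|\mathbf y\|_V\lesssim h^{1/2}\|\mathbf y\|_2$. Testing $\mathbf{E1}$ against itself yields

$$
\|\mathbf E\|\gtrsim h^{-1/2}\|\mathbf{E1}\|_2.\tag{16}
$$

On a flat face, the hypersingular kernel has constant sign and modulus $(1+r)e^{-r}/(4\pi r^3)$, where $r=|x-y|$. For small $h$, a fixed face contains the supports of at least a constant multiple of $N\tau^2$ pairs $\psi_i,\psi_j$ with $2\tau\le d_{ij}\le4\tau$. For these pairs, $|\mathbf C_{ij}|\gtrsim h\tau^{-3}$ and $\mathbb E|\zeta_{ij}-1|^2\ge1$. Hence

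$$
\mathbb E\|\mathbf{E1}\|_2^2=\sum_{i,j}\mathbb E|\xi_{ij}|^2\gtrsim\tau^{-4}.
$$

The components of $\mathbf{E1}$ are independent. Each is a sum of independent mean-zero terms of size $O(h\tau^{-3})$, with total variance $O(h^2\tau^{-4})$ by (13) and Proposition 3. Their fourth moments are therefore $O(h^4\tau^{-8})$, and $\operatorname{Var}\|\mathbf{E1}\|_2^2\lesssim\tau^{-8}/N$.

By Chebyshev's inequality, $\|\mathbf{E1}\|_2\gtrsim\tau^{-2}$ with probability $1-O(1/N)$. Together with (16), this proves item 4. ∎

**Remark 4.** Theorem 2 also goes beyond the norm threshold in this example. By (14), $\vartheta_V^2\le\sqrt N\,\theta_V\lesssim h^{-2}\sqrt{\log N}$. Independent real mean-zero errors in $\mathbf C$ are thus admissible when their standard deviation is a small multiple of $h^2/\sqrt{\log N}$. For such errors, (16) gives $(\mathbb E\|\mathbf E\|^2)^{1/2}\gtrsim N^{1/4}/\sqrt{\log N}$.

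**Remark 5.** Near-linear complexity for this operator is also available through structured compression [24]. Theorem 3 is meant to show that plain entry sampling, with complex weights, yields a good preconditioner that lies far outside the reach of energy-norm perturbation bounds.

## 6. Conclusion

For $k$-centered random perturbations, the spectral estimate of bi-parametric OP is governed by a square function, which may be smaller than the energy norm by a power of the dimension. With high probability, all eigenvalue enclosures of the deterministic theory remain valid. If the enclosure does not surround the origin, GMRES converges linearly after a logarithmic delay. The moment condition cannot be weakened to mean zero, but it can be enforced by complex averaging or complex sampling.

We leave three questions open: random perturbations of the pairings, adaptively chosen errors, and whether the logarithmic delay in Theorem 3 is really present.

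## References

[1] O. Steinbach, W. L. Wendland, The construction of some efficient preconditioners in the boundary element method, *Adv. Comput. Math.* 9 (1998) 191–216.

[2] R. Hiptmair, Operator preconditioning, *Comput. Math. Appl.* 52 (2006) 699–706.

[3] P. Escapil-Inchauspé, C. Jerez-Hanckes, Fast Calderón preconditioning for the electric field integral equation, *IEEE Trans. Antennas Propag.* 67 (2019) 2555–2564.

[4] P. Escapil-Inchauspé, C. Jerez-Hanckes, Bi-parametric operator preconditioning, *Comput. Math. Appl.* 102 (2021) 220–232; arXiv:2011.05028.

[5] P. Escapil-Inchauspé, C. Jerez-Hanckes, Freezing Calderón: robust preconditioning for Maxwell scattering under shape uncertainty, arXiv:2609.30559.

[6] J. Blechta, Stability of linear GMRES convergence with respect to compact perturbations, *SIAM J. Matrix Anal. Appl.* 42 (2021) 436–447.

[7] H. Q. Nguyen, K. Cools, C. V. Le, Convergence of GMRES for preconditioned weakly T-coercive operator equations with an application to operator preconditioning, arXiv:2612.08715.

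[8] J. A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* 8 (2015) 1–230.

[9] J. A. Tropp, Applied random matrix theory, arXiv:2604.27119.

[10] D. Achlioptas, F. McSherry, Fast computation of low-rank matrix approximations, *J. ACM* 54 (2007), Art. 9.

[11] S. Geman, The spectral radius of large random matrices, *Ann. Probab.* 14 (1986) 1318–1328.

[12] J. Alt, L. Erdős, T. Krüger, Spectral radius of random matrices with independent entries, arXiv:1907.13631.

[13] Y. Han, Spectral radius concentration for inhomogeneous random matrices with independent entries, arXiv:2501.01079.

[14] W. Hachem, M. Louvaris, On the spectral radius and the characteristic polynomial of a random matrix with independent elements and a variance profile, arXiv:2501.03657.

[15] Y. Chen, C. Cheng, J. Fan, Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices, *Ann. Statist.* 49 (2021) 435–458.

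[16] N. Tomczak-Jaegermann, *Banach-Mazur Distances and Finite-Dimensional Operator Ideals*, Longman, 1989.

[17] G. Pisier, The operator Hilbert space OH, complex interpolation and tensor norms, *Mem. Amer. Math. Soc.* 122 (1996), no. 585.

[18] F. Castella, P. Chartier, S. Descombes, G. Vilmart, Splitting methods with complex times for parabolic equations, *BIT* 49 (2009) 487–508.

[19] J. Doyle, Analysis of feedback systems with structured uncertainties, *IEE Proc. D* 129 (1982) 242–250.

[20] A. Basak, O. Zeitouni, Outliers of random perturbations of Toeplitz matrices with finite symbols, *Probab. Theory Related Fields* 178 (2020) 771–826.

[21] C. Bordenave, D. Chafaï, D. García-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, arXiv:2012.05602.

[22] S. Mohanty, A. Rajaraman, Eigenvalue bounds for random matrices via zerofreeness, arXiv:2509.25471.

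[23] J. P. Williams, Spectra of products and numerical ranges, *J. Math. Anal. Appl.* 17 (1967) 214–220.

[24] S. A. Sauter, C. Schwab, *Boundary Element Methods*, Springer, 2011.

[25] O. Steinbach, On a generalized $L_2$ projection and some related stability estimates in Sobolev spaces, *Numer. Math.* 90 (2002) 775–786.
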